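# Sharp performance guarantees for index heuristics in bidirectional restless bandits with general resource requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study restless bandits in which activating a project uses an indivisible, state-dependent amount of a resource in fixed supply. Glazebrook, Hodge and Kirkbride derived indices for bidirectional projects of this kind and proposed four heuristics. We prove worst-case guarantees for this model, measuring performance by the long-run cost saved relative to never activating. Our projects have finitely many states, never improve when passive, have stochastically monotone transitions and nondecreasing requirements, and are indexable with a monotone marginal productivity index.

Suppose that no requirement exceeds a fraction $1/k$ of the supply, where $k\ge1$ is an integer, and put $\kappa=k/(k+1)$. For skip-free projects, a simple randomised greedy index heuristic secures a fraction $\kappa(1-\kappa/e)$ of the Lagrangian bound, whatever the number of projects, their time scales or their initial states. This is its exact worst-case ratio, and no extension of Whittle's rule to unequal requirements can guarantee more than $\kappa(1-e^{-1/\kappa})$. For $k=1$ these constants are about $0.408$ and $0.432$. In that case three of the four original heuristics have no positive guarantee. The fourth secures $1/3$, and does so also for inventory models which are not skip-free. The main tool is a maximal inequality for the congestion process of the whole system.

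*Keywords:* Approximation ratio; indexability; inventory management; knapsack constraint; Lagrangian relaxation; machine maintenance; maximal inequality; restless bandit; Whittle index

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90C59; 60G40

## 1. Introduction

The index theorem of Gittins [6] solves the multiarmed bandit problem by attaching a number to each state of each project. Whittle [19] carried the idea over to restless projects, which continue to evolve when passive. His rule activates the $m$ projects of largest index. It is available when the projects are *indexable*, but indexability alone does not ensure good performance (see [5]). Weber and Weiss [18] proved asymptotic optimality under a global attractor hypothesis. Other policies have since been shown to be nearly optimal in large systems, including heterogeneous and weakly coupled ones [10], [11], [15]. In all of these results a single activation uses a vanishing share of the resource, and the error terms depend on the project dynamics.

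Glazebrook *et al.* [7] considered a model closer to practice in maintenance and replenishment. The resource needed by a project depends on its state, so that every decision epoch poses a knapsack problem. They developed an indexability theory for *bidirectional* projects, which the two actions move in opposite directions, and described four ways of building a policy from the indices. Their evidence on performance was numerical. They noted that a greedy policy may use the resource badly, and in their smallest maintenance problems a single repair can take nearly half of the supply. Large-system limits say little about such cases.

In this paper we ask what the indices guarantee in an arbitrary system of this kind. Earlier worst-case results concern activations of fixed size. Guha *et al.* [9] obtained 2-approximations for several classes of restless bandits, using policies built on a system-wide multiplier. They also found a replenishment problem in which Whittle's own policy is arbitrarily poor. Munagala and Shi [14] obtained a constant factor for a greedy rule in preemptive machine replenishment. For arms which recharge deterministically, see [12] and [17]. The closest precedents are for *blocking bandits*, whose arms are unavailable for a time after each use. There Basu *et al.* [2] proved that the greedy rule earns $1-1/e$ of the optimum with one activation per epoch and deterministic delays. Atsidakou *et al.* [1] obtained bounds of the form $\beta/(1+\beta)$ with random delays and combinatorial constraints.

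Section 2 states our assumptions. Projects are finite, monotone, never improve when passive, and have a monotone index. That section also introduces a randomised greedy index heuristic. In its simplest form, it fills the knapsack in index order until some project fails to fit. If less than half of the resource has then been used, it tosses a fair coin between the projects chosen and the one which did not fit.

In Section 3 we treat skip-free projects. We show that this heuristic always achieves at least $\frac12-\frac1{4e}$ of the saving allowed by the Lagrangian relaxation, and that the constant is exact. No extension of Whittle's rule can guarantee more than $\frac12(1-e^{-2})$. Both constants rise to $1-1/e$ as requirements become small. For equal requirements, $1-1/e$ is the exact worst-case ratio of Whittle's rule on these projects for every $m$. The proof regards an activation as the purchase of a random period during which the project needs no attention. We price that period by an optimal stopping problem for the whole system, and bound the average price by a maximal inequality. No attractor or mixing assumption is involved.

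In Section 4 we allow deterioration by jumps when activation renews the project, as in the inventory model of [7]. We obtain a guarantee of $1/3$ for the weighted knapsack heuristic of [7], and show that its three companions have none when a project may need the whole supply.

## 2. Deteriorating projects, indices, and heuristics

We use the average cost model of [7], with finite state spaces.

(i) There are $J$ projects. Project $j$ has state space $\{0,1,\dots,N_j\}$, and the system state is $\bar x=(x_1,\dots,x_J)$.

(ii) At each epoch each project is active ($a$) or passive ($b$). It incurs the cost $C_j^a(x_j)$ or $C_j^b(x_j)$ and moves according to the kernel $p_j^a$ or $p_j^b$. Given the actions, projects move independently.

(iii) Activating project $j$ requires an amount $r_j(x_j)\ge0$ of resource. An action is *admissible* if its total requirement is at most $R>0$. We write $r_{\max}$ for the largest requirement and assume that $r_{\max}\le R$. *Whittle's model* is the case in which $r_j\equiv1$ and $R=m$ is an integer.

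(iv) The long-run average cost of policy $\pi$ from $\bar x$ is $C^\pi(\bar x)$. A stationary policy may randomise, and $q_j(\bar x)$ is the probability that it activates project $j$ in state $\bar x$.

We omit $j$ when discussing one project. We write $P^af(x)=\sum_yp^a(x,y)f(y)$, and similarly $P^bf$. Indicators are denoted by $\mathbf 1$.

**Definition 1.** A project is *deteriorating* if

(M1) $p^b(x,y)=0$ for $y<x$, and $p^b(x,x)<1$ for $x<N$;

(M2) $p^a(x,\cdot)$ and $p^b(x,\cdot)$ are stochastically nondecreasing in $x$, and $p^a(x,\cdot)$ is stochastically no larger than $p^b(x,\cdot)$;

(M3) $r$ is nondecreasing.

A deteriorating project is *skip-free* if $p^b(x,y)=0$ for $y>x+1$ and if, for every $x\ge1$, we have $p^a(x,x)<1$ and $p^a(x,y)=0$ for $y>x$. It is a *renewal project* if $p^a(x,\cdot)$ does not depend on $x$.

A skip-free project may thus improve by a random jump of any size when activated. A renewal project may deteriorate by one when passive. Except in Example 2, all projects below are of one of these two kinds.

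For $0\le x\le N+1$, let $x^{\mathrm D}$ be the policy which activates the project exactly in the states $y\ge x$. Each such policy is unichain, because some state is accessible from all others. For $x=N+1$ this state is $N$. Otherwise it is $x$ in the skip-free case, and any state in the support of $p^a$ in the renewal case. Write $C^x$ and $R^x$ for the cost rate and resource rate of $x^{\mathrm D}$. Note that $R^{N+1}=0$.

**Condition 1.** *There is a state $x_*\in\{0,\dots,N+1\}$ such that*

(i) *$R^x$ is strictly decreasing over $x_*\le x\le N+1$;*

(ii) *the ratio*
$$W(x)=\frac{C^{x+1}-C^x}{R^x-R^{x+1}}\tag{1}$$
*is positive and nondecreasing over $x_*\le x\le N$;*

(iii) *for every charge $u\ge0$ per unit of resource, some $x^{\mathrm D}$ with $x\ge x_*$ is optimal for the project in isolation, from every initial state.*

*For a skip-free project with $p^a(0,0)<1$ we also require that $x_*\ge1$.*

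We put $W(x)=0$ for $x<x_*$. Then $W$ is the index over $\mathbb R^+$ of [7].

**Remark 1.** Condition 1 is implied by the criterion for strict indexability in [7, Theorem 1(ii)], together with [7, Proposition 1]. It is our only restriction on costs. Up to reversal of the state order, the skip-free class contains the finite-state forms of the maintenance and asset management models in [7, Examples 1 and 3]. It also contains, after uniformisation, the spinning plates of [8] and the Ehrenfest project of [19].

For $u\ge0$, let $x(u)$ be the least state with $W(x)>u$, or $N+1$ if there is none. Define
$$\rho_j(u)=R_j^{\,x_j(u)},\qquad \rho(u)=\sum_{j=1}^J\rho_j(u),$$
where $x_j(u)$ is this threshold for project $j$. Thus $\rho(u)$ is the rate at which resource would be bought at the price $u$.

The policy which never activates has cost $C^{\rm idle}=\sum_jC_j^{N_j+1}$. The *saving* of a policy is
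$$S^\pi(\bar x)=C^{\rm idle}-C^\pi(\bar x),$$
and $S^{\rm opt}(\bar x)$ is its maximum over all admissible policies. By (1), for $x\ge x_*$,
$$C^{N+1}-C^x-vR^x=\sum_{y=x}^N\{W(y)-v\}(R^y-R^{y+1}).$$
For $v\ge 0$ this is largest at $x=x(v)$, where for project $j$ it equals $\int_v^\infty\rho_j(u)\,du$. An admissible policy uses resource at rate at most $R$. Condition 1(iii) therefore gives
$$S^{\rm opt}(\bar x)\le V:=\min_{v\ge0}\Big\{vR+\int_v^\infty\rho(u)\,du\Big\}=\int_0^\infty\min\{\rho(u),R\}\,du.\tag{2}$$
The quantity $C^{\rm idle}-V$ is the Lagrangian lower bound used in [7].

We turn to heuristics. None of them activates a project of index zero, and ties are broken by a fixed rule. The following four were proposed in [7, Remark 4].

- The greedy index heuristic GI activates projects in decreasing order of $W_j(x_j)$ while the resource lasts. It does not matter below whether it stops at the first project which fails to fit or passes over it.
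- The weighted greedy index heuristic WGI does the same with $W_j(x_j)r_j(x_j)$.
- The knapsack index heuristic KI maximises the sum of $W_j(x_j)$ over admissible sets.
- The weighted knapsack index heuristic WKI maximises the sum of $W_j(x_j)r_j(x_j)$.

We add a fifth. List the projects of positive index in decreasing index order. The *prefix* is the longest initial segment of the list which is admissible. The next project, if there is one, is *critical*. Fix a positive integer $k$ with $r_{\max}\le R/k$, and put $\kappa=k/(k+1)$.

**Definition 2.** The *randomised greedy index heuristic* RGI activates the prefix if there is no critical project or if the prefix requires at least $\kappa R$. Otherwise, let $R+\delta$ be the joint requirement of the prefix and the critical project. RGI divides these projects, by a fixed rule, into $k+1$ groups which each require at least $\delta$. It omits one group, chosen uniformly at random, and activates the others.

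For $k=1$ this is a coin toss between the prefix and the critical project, the two candidates of the classical greedy algorithm for the knapsack problem [13].

To describe heuristics level by level, we introduce the *demand* and the expected *allocation* above index level $u$:
$$D_u(\bar x)=\sum_{j:\,W_j(x_j)>u}r_j(x_j),\qquad A_u(\bar x)=\sum_{j:\,W_j(x_j)>u}q_j(\bar x)r_j(x_j).$$

**Definition 3.** Let $\alpha,\beta\in(0,1]$. A stationary policy is *$(\alpha,\beta)$-greedy* if it never activates a project of index zero and if, for all $u\ge0$ and all states,
$$A_u\ge\alpha D_u\ \text{ when }D_u\le R,\qquad A_u\ge\beta R\ \text{ when }D_u>R.$$

**Lemma 1.** (i) *RGI is well defined, admissible and $(\kappa,\kappa)$-greedy, and each $q_j(\bar x)$ is $0$, $\kappa$ or $1$.*

(ii) *If $\theta=1-r_{\max}/R>0$ then GI is $(1,\theta)$-greedy. In Whittle's model it is $(1,1)$-greedy.*

*Proof.* Suppose that there is a critical project and that the prefix requires less than $\kappa R$. Then
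$$0<\delta<\kappa R+R/k-R\le R/(2k).$$
Any set of projects requiring at least $\delta$ has a subset whose requirement lies in $[\delta,R/k]$. To see this, take one project requiring at least $\delta$ if there is one. If not, add projects until the total first reaches $\delta$, when it is below $2\delta$.

The prefix requires at least $(k-1)R/k+\delta$. We can therefore remove $k-1$ such subsets from it and leave a $k$th group requiring at least $\delta$. The critical project also requires at least $\delta$, and forms the last group. Omitting any group leaves an admissible set.

If $D_u\le R$, every project of index above $u$ is in the prefix. If $D_u>R$, there is a critical project, and both it and the members of the prefix have index above $u$. In that case the prefix requires more than $R-r_{\max}$, and exactly $R$ in Whittle's model. The remaining claims follow. □

## 3. Skip-free projects, a maximal inequality, and sharp guarantees

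The following is our main result.

**Theorem 1.** *Suppose that every project satisfies Condition 1 and is either skip-free or a renewal project with constant requirement. Let $\pi$ be an $(\alpha,\beta)$-greedy policy for which every $q_j(\bar x)$ is either $0$ or at least $\frac12$. Then, from every initial state,*
$$S^\pi(\bar x)\ge\beta\big(1-\alpha e^{1/\alpha-1/\beta-1}\big)\,V.$$

With Lemma 1 this yields the following guarantees. By (2), they also hold with $S^{\rm opt}$ in place of $V$.

**Corollary 1.** *For projects as in Theorem 1, and from every initial state,*

(i) *$S^{\rm RGI}\ge\kappa(1-\kappa/e)V\ge\big(\frac12-\frac1{4e}\big)V$;*

(ii) *$S^{\rm GI}\ge\theta(1-e^{-1/\theta})V$, provided that $\theta=1-r_{\max}/R>0$;*

(iii) *$S^{\rm GI}\ge(1-1/e)V$ in Whittle's model.*

The proof of Theorem 1 needs some preparation. Under a stationary policy the system is a finite Markov chain, with transition operator $Q$, say. Long-run averages from a given initial state are expectations under a stationary law of this chain. We fix that law and write $\mathbb E$ for the corresponding expectation. Let $X_j$ be the state of project $j$, and $I_j$ the indicator that it is activated.

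### 3.1. Savings decompose over index levels

Consider one project and a threshold $x_*\le x\le N+1$. Let $h^x$ and $f^x$ be relative value functions of $x^{\mathrm D}$ for resource and for cost. They are unique up to additive constants. In particular,
$$h^x(y)+R^x=\begin{cases}P^bh^x(y),&y<x,\\ r(y)+P^ah^x(y),&y\ge x,\end{cases}\tag{3}$$
and we may take $h^{N+1}=0$. Define the marginal resource and the marginal saving by
$$w^x=r+P^ah^x-P^bh^x,\qquad c^x=C^b-C^a+P^bf^x-P^af^x.$$
The *credit* for an activation in state $y$ is
$$g^x(y)=\begin{cases}r(y),&y\ge x,\\ r(y)-w^x(y)=P^bh^x(y)-P^ah^x(y),&y<x.\end{cases}$$
Finally, put
$$G_j(u)=\mathbb E\{g_j^{\,x_j(u)}(X_j)I_j\},\qquad G(u)=\sum_jG_j(u).$$

The next result is a form of the decomposition underlying Niño-Mora's partial conservation laws [16]. We give a direct proof.

**Proposition 1.** *Let every project be skip-free or a renewal project, and satisfy Condition 1. If the stationary policy $\pi$ never activates a project of index zero, then*
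$$S^\pi=\int_0^\infty G(u)\,du.$$

*Proof.* We treat one project. By stationarity, the expected one-step changes in $h^x(X)$ and $f^x(X)$ vanish. From (3) and its analogue for $f^x$,
$$\mathbb E\{r(X)I\}=R^x+\mathbb E[w^x(X)\{I-\mathbf 1(X\ge x)\}],\tag{4}$$
$$\mathbb E\{\text{cost}\}=C^x-\mathbb E[c^x(X)\{I-\mathbf 1(X\ge x)\}].\tag{5}$$
These identities hold for any stationary regime of the project. Apply them to the project run under $(x+1)^{\mathrm D}$, where $x_*\le x\le N$. If $\mu$ is the stationary probability of state $x$ under that policy, they give
$$R^x-R^{x+1}=\mu w^x(x),\qquad C^{x+1}-C^x=\mu c^x(x).$$
Hence
$$w^x(x)>0,\qquad c^x(x)=W(x)w^x(x).\tag{6}$$

The policies $x^{\mathrm D}$ and $(x+1)^{\mathrm D}$ differ only in state $x$. By (6), the function $f^x+W(x)h^x$ solves the Poisson equations of both when resource is charged at $W(x)$. It therefore differs from $f^{x+1}+W(x)h^{x+1}$ by a constant, and so
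$$c^{x+1}-c^x=W(x)(w^{x+1}-w^x).$$
Evaluate this at a state $y\ge x_*$ and sum over $y\le x\le N$. Using (6) and $w^{N+1}=r$, we find that
$$c^{N+1}(y)=W(y)r(y)+\sum_{x=y+1}^N\{W(x)-W(x-1)\}\{r(y)-w^x(y)\}=\int_0^\infty g^{x(u)}(y)\,du.$$
By (5) with $x=N+1$, the saving on the project is $\mathbb E\{c^{N+1}(X)I\}$. Since $I=0$ when $X<x_*$, the result follows. □

In view of (2), it is now enough to compare $G(u)$ with $\min\{\rho(u),R\}$ at each level.

### 3.2. An activation buys time below the threshold

Fix $x_*\le x\le N$. Let $T(y)$ be the expected time for the passive project to reach $\{x,\dots,N\}$ from $y$. By (M1) and (M2), $T$ is finite and nonincreasing. Moreover, $P^bT=T-1$ below $x$, and $P^bT=T=0$ elsewhere. Define
$$\ell(y)=\mathbf 1(y\ge x)+P^aT(y)-P^bT(y).$$
For $y\ge x$, this is the expected time from an activation until the project is next at or above the threshold, if it is left passive meanwhile. For $y<x$, it is the amount by which an activation postpones that moment.

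**Lemma 2.** *For a project as in Theorem 1, $0\le R^x\ell(y)\le g^x(y)$ for all $y$. In particular, $R^x\le r(y)$ for $y\ge x$.*

*Proof.* We have $\ell\ge0$ by (M2). Suppose that the project is skip-free. A passive run from below $x$ then ends exactly at $x$, so (3) gives
$$h^x(y)=h^x(x)-R^xT(y)\tag{7}$$
for $y\le x$. The laws $p^a(x,\cdot)$, and $p^a(y,\cdot)$ and $p^b(y,\cdot)$ for $y<x$, are all carried by $\{0,\dots,x\}$. For a renewal project with constant requirement, $h^x$ is constant on $\{x,\dots,N\}$, and (7) holds for every $y$.

In both cases (7) gives $g^x(y)=R^x\ell(y)$ for $y<x$. Substituting (7) into (3) at $y=x$ gives $r(x)=R^x\ell(x)$. For $y>x$, (M2) and (M3) give $\ell(y)\le\ell(x)$ and $r(y)\ge r(x)$, whence $R^x\ell(y)\le r(y)$. The last assertion holds because $\ell(y)\ge1$ for $y\ge x$. □

### 3.3. The price of time and the proof of Theorem 1

Let $U$ be any $\{0,1\}$-valued function of the system state, and put $F=\mathbb EU$. We think of states with $U=0$ as congested. For $0\le\lambda\le1$ set
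$$\psi^0_\lambda=0,\qquad\psi^{n+1}_\lambda=(U-\lambda+Q\psi^n_\lambda)^+.$$
These functions are continuous and nonincreasing in $\lambda$. They increase with $n$ to a limit $\psi_\lambda$, with values in $[0,\infty]$, which satisfies
$$\psi_\lambda=(U-\lambda+Q\psi_\lambda)^+,\qquad\psi_1=0.\tag{8}$$
This limit is the value of a stopping problem which pays 1 for each uncongested epoch and charges $\lambda$ for every epoch. We define the *price* of a state by
$$B(\bar x)=\begin{cases}1,&U(\bar x)=1,\\[2pt] \displaystyle\int_0^1\min\{1,\ Q\psi_\lambda(\bar x)/\lambda\}\,d\lambda,&U(\bar x)=0.\end{cases}$$

The proof of the next lemma adapts Garsia's proof [4] of the maximal ergodic theorem. We take $0\ln0=0$.

**Lemma 3.** $\mathbb E\{(1-U)B\}\le-F\ln F$.

*Proof.* The recursion can be written as
$$\psi_\lambda^{n+1}=Q\psi_\lambda^n+(1-\lambda)U-(1-U)\min(\lambda,Q\psi^n_\lambda).$$
Since $\mathbb E\psi_\lambda^{n+1}\ge\mathbb E\psi_\lambda^n=\mathbb EQ\psi^n_\lambda$, taking expectations and letting $n\to\infty$ gives
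$$\mathbb E\{(1-U)\min(\lambda,Q\psi_\lambda)\}\le(1-\lambda)F.$$
Therefore
$$\mathbb E\{(1-U)B\}\le\int_0^1\min\Big\{1-F,\ \frac{(1-\lambda)F}{\lambda}\Big\}\,d\lambda=-F\ln F.\qquad\square$$

The next lemma is the key step. The same price $B$ serves for every project, although the projects are dependent and themselves drive $U$.

**Lemma 4.** *Fix a project $j$ and a threshold $x\le N_j$, and let $\ell$ be as in Section 3.2. Suppose that $q_j(\bar x)\in\{0\}\cup[\frac12,1]$ whenever $U(\bar x)=0$. Then*
$$F\le\mathbb E\{Bq_j\ell(X_j)\}+\mathbb E\{U(1-q_j)\mathbf 1(X_j\ge x)\}.$$

*Proof.* In system state $\bar x$, write $y$ for the state of project $j$ and $q=q_j(\bar x)$. Define
$$\Phi(\bar x)=\inf_{0\le\lambda\le1}\{\psi_\lambda(\bar x)+\lambda T(y)\}.$$
Taking $\lambda=1$ shows that $0\le\Phi(\bar x)\le T(y)$. We shall prove that, in every state,
$$U+Q\Phi-\Phi\le Bq\ell(y)+U(1-q)\mathbf 1(y\ge x).\tag{9}$$
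The lemma then follows on taking expectations.

*Case 1: $y<x$.* Let $M=\inf\{\lambda:\psi_\lambda(\bar x)=0\}$. This is the undiscounted Gittins index of $\bar x$ for the reward $U$. Since each $\psi^n_\lambda$ is continuous in $\lambda$, we have $\psi_M(\bar x)=0$. The infimum defining $\Phi(\bar x)$ may thus be restricted to $\lambda\le M$.

We also have $M\le B(\bar x)$. This is clear if $U(\bar x)=1$. If $U(\bar x)=0$, it holds because (8) gives $Q\psi_\lambda(\bar x)>\lambda$ for $\lambda<M$.

The expected value of $T$ at the next epoch is $T(y)-1+q\ell(y)$. Hence, for any $\lambda\le M$ with $\psi_\lambda(\bar x)<\infty$,
$$Q\Phi\le Q\psi_\lambda+\lambda\{T(y)-1+q\ell(y)\}\le\psi_\lambda+\lambda T(y)-U+Bq\ell(y),$$
where we used (8) and $\ell\ge0$. Taking the infimum over $\lambda$ gives (9).

In the two remaining cases $y\ge x$, so that $\Phi(\bar x)=0$. Put $t=P^aT(y)$, so that $\ell(y)=1+t$. By (M1), $\Phi$ is zero at the next epoch unless project $j$ is activated now.

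*Case 2: $y\ge x$ and $U=1$.* Here $Q\Phi\le qt$, and $1+qt=q\ell(y)+1-q$. This is (9).

*Case 3: $y\ge x$ and $U=0$.* If $q=0$, both sides of (9) vanish. Suppose that $q\ge\frac12$. Let $H(\lambda)$ be the expected value of $\psi_\lambda$ at the next epoch, given that project $j$ is activated. Put
$$v=\inf_{0\le\lambda\le1}\{H(\lambda)+\lambda t\}.$$
Then $0\le v\le t$ and $Q\Phi\le qv$. We may assume that $v>0$. By the definition of $v$,
$$Q\psi_\lambda\ge qH(\lambda)\ge\tfrac12(v-\lambda t)^+.$$
It follows that
$$B\ge\frac{v}{t+2}+\int_{v/(t+2)}^{v/t}\frac{v-\lambda t}{2\lambda}\,d\lambda=\frac v2\ln\frac{t+2}{t}\ge\frac v{1+t}.$$
The last step uses the convexity of $1/s$ on $[t,t+2]$. Thus $Q\Phi\le qv\le Bq\ell(y)$, which is (9). □

*Proof of Theorem 1.* Fix a level $u$ and omit it from the notation. Take $U=\mathbf 1(D\le R)$, and let
$$\Gamma(\bar x)=\sum_jq_j(\bar x)\,g_j^{\,x_j(u)}(x_j),$$
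so that $G=\mathbb E\Gamma$. Projects with threshold $N_j+1$ contribute nothing to $\Gamma$, $\rho$, $A$ or $D$. For the others, credits are nonnegative by Lemma 2, and so $\Gamma\ge A$.

Apply Lemma 4 to each of these projects at its threshold $x_j(u)$. Multiply by $\rho_j$, use both assertions of Lemma 2, and sum. This gives
$$\rho F\le\mathbb E(B\Gamma)+\mathbb E\{U(D-A)\}.$$
Since $0\le B\le1$, with $B=1$ where $U=1$, we deduce that
$$\begin{aligned}
G-\alpha\rho F&\ge\mathbb E\{(1-\alpha B)\Gamma\}-\alpha\mathbb E\{U(D-A)\}\\
&\ge\mathbb E\{U(A-\alpha D)\}+\mathbb E\{(1-U)(1-\alpha B)A\}\\
&\ge\beta R\,\mathbb E\{(1-U)(1-\alpha B)\}\\
&\ge\beta R\,(1-F+\alpha F\ln F).
\end{aligned}$$
The third line uses Definition 3, and the fourth uses Lemma 3.

The last bracket is at least $1-F+F\ln F\ge0$. Hence
$$G\ge\min(\rho,R)\,\{\alpha F+\beta(1-F+\alpha F\ln F)\}.$$
The expression in braces is convex in $F\ge0$. Its minimum is attained at $\ln F=1/\alpha-1/\beta-1$, and equals $\beta(1-\alpha e^{1/\alpha-1/\beta-1})$. Integrate over $u$, and apply Proposition 1 and (2). □

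### 3.4. Examples in which the guarantees are attained

Say that a heuristic *extends Whittle's rule* if it has two properties. First, it never activates a project of index zero. Second, whenever all projects of positive index have the same current requirement, it activates as many of them as will fit, in decreasing index order. All five heuristics of Section 2 do this. For RGI, note that if there is a critical project and requirements are equal, the prefix has at least $k$ members and so requires more than $\kappa R$.

**Theorem 2.** *Let $k$ and $m$ be positive integers. For each of the following statements there is a sequence of systems of skip-free projects satisfying Condition 1, with initial states, for which it holds.*

(i) *$r_{\max}\le R/k$ and $S^{\rm RGI}/S^{\rm opt}\to\kappa(1-\kappa/e)$.*

(ii) *$r_{\max}\le R/k$ and $S^\pi/S^{\rm opt}\to\kappa(1-e^{-1/\kappa})$ for every heuristic $\pi$ which extends Whittle's rule.*

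(iii) *The systems belong to Whittle's model with $R=m$, and $S^{\rm GI}/S^{\rm opt}\to1-1/e$.*

*Proof.* We use two kinds of project.

A *static project* with index $w>0$ and requirement $s>0$ has one state, with $C^a=0$ and $C^b=ws$.

A *clock* of period $d\ge2$ has states $0,\dots,d-1$. The passive action takes $y$ to $\min(y+1,d-1)$, and the active action takes it to $0$. We call the clock *due* in state $d-1$. Its requirement is $1+\varepsilon$ when it is due and $1-\varepsilon$ otherwise, where $0\le\varepsilon<1/(2d)$. Its only nonzero cost is $C^b(d-1)=w(1+\varepsilon)/d$.

From any initial state, a deterministic stationary policy for a clock has the rates of some $x^{\mathrm D}$. For $x\le d-1$ we have $C^x=0$ and $R^x=r(x)/(x+1)$, which is strictly decreasing. So Condition 1 holds with $x_*=d-1$ and $W(d-1)=w$.

Fix $\eta\in(0,1)$ and a positive integer $\nu$. For large $n$, take $\nu$ clocks of each period $d$ with $\eta n<d\le n$. Give period $d$ the index $w_d=1+d/n^2$, let $\varepsilon<1/(2n)$, and start with all clocks due. We compare two schedules as $n\to\infty$.

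*The index schedule.* At each epoch, activate the $\nu$ due clocks of highest index, if any are due. The clocks of period $d$ are activated at epoch $n-d$ and are next due at epoch $n$. All clocks thus fall due together at epoch $n$, and the pattern repeats. A clock of period $d$ is due and passive for $n-d$ epochs in each cycle, so it saves $w_d(1+\varepsilon)/n$. The total saving tends to $\nu(1-\eta)$. The proportion of epochs at which no clock is due tends to $\eta$.

*A preventive schedule.* Suppose that $\nu'=\nu\ln(1/\eta)$ is an integer and that
$$(\nu'-1)(1-\varepsilon)+1+\varepsilon\le R.$$
Use $\nu'$ servers, each making at most one activation per epoch. Let $L=\lfloor n^{2/3}\rfloor$, and call a server together with a residue class of epochs modulo $L$ a *track*. There are $\nu'L$ tracks.

Put $z(d)=\lfloor(d-1)/L\rfloor$. One track can serve, in rotation, up to $z$ clocks having $z(d)=z$. Each is activated every $zL\le d-1$ epochs, and so is never due after its first activation. Since $z(d)$ takes $O(n^{1/3})$ values, the number of tracks needed for all the clocks is at most
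$$\sum_d\frac{\nu}{z(d)}+O(n^{1/3})=\nu'L+o(L).$$
Discarding $o(L)$ tracks abandons only $o(n)$ clocks.

Start the servers $n$ epochs apart. At most one due clock is then activated at any epoch, so the schedule is admissible. Eventually it uses at most $\nu'(1-\varepsilon)$ of the resource. Each clock served saves $w_d(1+\varepsilon)/d$, and the total saving tends to $\nu'$.

For (iii), take $\varepsilon=0$, $\nu=R=m$ and $\eta=1/e$. GI follows the index schedule and saves $m(1-1/e)$ in the limit. The preventive schedule saves $m$.

For (ii), take $R=k+1$, $\varepsilon=1/(4kn)$, $\nu=k$ and $\eta=e^{-1/\kappa}$, so that $\nu'=k+1$. Exactly $k$ due clocks fit within the supply. Every extension of Whittle's rule therefore follows the index schedule. The limiting savings are $k(1-e^{-1/\kappa})$ and $k+1$.

For (i), keep these values of $R$, $\varepsilon$ and $\nu$, but take $\eta=1/e$, so that $\nu'=k$. Add one static project of index $1$ and requirement $s=1-(k-\frac12)\varepsilon$. Add also $k$ static projects of index $1/n$ and requirement $1+\varepsilon$. Observe that
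$$s+k(1+\varepsilon)>R,\qquad s+(k-1)(1+\varepsilon)<k=\kappa R.$$
While any clock is due, RGI activates $k$ clocks and nothing else, as in the index schedule. At other epochs it omits one of the $k+1$ static projects at random. Its saving tends to
$$k(1-1/e)+\kappa/e=(k+1)\,\kappa(1-\kappa/e).$$
The preventive schedule eventually leaves room for the first static project at every epoch. With that project added, its saving tends to $k+1$.

In each case the upper limit of the ratio is at most the stated constant. Corollary 1 gives the matching lower limit. In case (ii) we use the facts that every such heuristic agrees with GI and that $\theta\to\kappa$. □

Parts (i) and (iii) show that the constants in Corollary 1(i) and (iii) are exact for every $k$ and $m$. Table 1 shows how little could be gained by any other extension of Whittle's rule.

Table 1: Worst-case ratios for the projects of Theorem 1 when $r_{\max}\le R/k$.

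| $k$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| RGI (exact) | 0.408 | 0.503 | 0.543 | 0.578 | 0.605 | 0.632 |
| Any extension of Whittle's rule (upper bound) | 0.432 | 0.518 | 0.552 | 0.582 | 0.606 | 0.632 |

**Remark 2.** In the systems used for part (iii), the optimal cost tends to $0$ while the cost of GI tends to $m/e$. No constant bound on the ratio of costs is therefore possible. This is why we compare savings.

## 4. Deterioration by jumps: the knapsack heuristic and inventory control

The proof of Lemma 2 breaks down if a project can overshoot its threshold and thereby raise its requirement. Theorem 1 also says nothing about WKI, which may pass over projects of high index. A simpler argument covers both situations, with a smaller constant. Put
$$K(\bar x)=\int_0^\infty\min\{D_u(\bar x),R\}\,du.$$
This is the value of the fractional knapsack problem with sizes $r_j(x_j)$ and values $W_j(x_j)r_j(x_j)$.

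**Theorem 3.** *Let every project be skip-free or a renewal project, and satisfy Condition 1. Let the stationary policy $\pi$ never activate a project of index zero. Suppose that, for some $\beta>0$,*
$$\sum_jq_j(\bar x)W_j(x_j)r_j(x_j)\ge\beta K(\bar x)\quad\text{for all }\bar x.\tag{10}$$
*Then $S^\pi\ge\beta V/(1+\beta)$ from every initial state. In particular, if $r_{\max}\le R/k$, then WKI and RGI each save at least*
$$\frac{k}{2k+1}\,V\ge\frac V3.$$

We first need a property of renewal projects.

**Lemma 5.** *For a renewal project satisfying Condition 1, $h^x$ is nondecreasing for each $x_*\le x\le N$.*

*Proof.* Write $h=h^x$. By (3), $h-r$ is constant on $\{x,\dots,N\}$, so $h$ is nondecreasing there. We proceed by downward induction. Let $y<x$, suppose that $h$ is nondecreasing on $\{y+1,\dots,N\}$, and put $\Delta=h(y+1)-h(y)$.

We have
$$P^bh(y+1)\le h(y+1)+R^x.$$
For $y+1<x$ this is an equality, by (3). For $y+1=x$ the right side exceeds the left by $w^x(x)$, which is positive by (6).

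The function $\hat h(z)=h(\max\{z,y+1\})$ is nondecreasing. By (M1) and (M2),
$$\begin{aligned}h(y)+R^x&=P^b\hat h(y)-p^b(y,y)\Delta\\&\le P^bh(y+1)-p^b(y,y)\Delta\le h(y+1)+R^x-p^b(y,y)\Delta.\end{aligned}$$
Thus $\{1-p^b(y,y)\}\Delta\ge0$, and so $\Delta\ge0$. □

*Proof of Theorem 3.* We claim that, for each project and each $x_*\le x\le N$,
$$g^x\ge0,\qquad\mathbb E\{g^x(X)I\}\ge R^x-\mathbb E[\min\{R^x,r(X)\}\mathbf 1(X\ge x)].\tag{11}$$
For a skip-free project this follows from Lemma 2 and from Lemma 4 with $U\equiv1$.

For a renewal project, Lemma 5 together with (M1) and (M2) gives $P^ah^x\le P^bh^x$ and $h^x\le P^bh^x$. The first inequality shows that $g^x\ge0$ and $w^x\le r$. The second shows that, for $y\ge x$,
$$w^x(y)=R^x+h^x(y)-P^bh^x(y)\le R^x.$$
Equation (4) can be rewritten as
$$\mathbb E\{g^x(X)I\}=R^x-\mathbb E\{w^x(X)(1-I)\mathbf 1(X\ge x)\},$$
and (11) follows.

The first part of (11) gives $G(u)\ge\mathbb EA_u$. The left side of (10) equals $\int_0^\infty A_u\,du$. Hence Proposition 1 yields
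$$S^\pi\ge\beta\,\mathbb EK.$$
Summing the second part of (11) over projects gives
$$G(u)\ge\mathbb E\{\rho(u)-D_u\}^+\ge\min\{\rho(u),R\}-\mathbb E\min(D_u,R).$$
Integration yields $S^\pi\ge V-\mathbb EK$. The two bounds together give $S^\pi\ge\beta V/(1+\beta)$.

By Lemma 1, RGI satisfies (10) with $\beta=\kappa$. So does WKI, which maximises the left side of (10) over admissible actions. □

**Remark 3.** Consider the inventory model of [7, Section 4.2], with the state measured as the shortfall from full stock. Daily demand has a general distribution, a delivery restores full stock, and the requirement is affine in the quantity delivered. This is a renewal project. By [7, Lemmas 3 and 4 and Theorem 5], Condition 1 holds for the linear costs used there under two hypotheses. The fixed order cost must exceed the backorder cost times the stock capacity, and the lost-sale cost must exceed the unit cost plus the backorder cost.

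Theorem 3 then applies to any collection of such locations, provided that each delivery can be met from the supply on its own. The saving is the long-run profit when a sale is valued at the lost-sale cost. If the requirement does not depend on the quantity delivered, Theorem 1 applies as well.

**Example 1.** (*GI, KI and WGI have no guarantee when $r_{\max}=R$.*) Take $R=1$ and static projects, described by pairs (index, requirement). With the projects $(2,\varepsilon)$ and $(1,1)$, both GI and KI save $2\varepsilon$, while a saving of $1$ is available. With one project $(2,1)$ and $n$ projects $(n,1/n)$, WGI saves $2$, while $n$ is available. Thus WKI is the only one of the four heuristics of [7] with a positive guarantee for all requirements up to $R$.

**Example 2.** (*Passive improvement.*) The descendant projects of [7] may move downwards when passive, as after a breakdown. No constant guarantee for Whittle's rule holds on that wider class. Take Whittle's model with $m=1$ and $J$ projects on $\{0,\dots,J-1\}$. The passive action takes $y$ to $y+1$ for $y<J-1$, and takes $J-1$ to $0$ at unit cost. The active action leads to $0$, and there are no other costs. Only state $J-1$ has positive index. If all projects start at $0$, Whittle's rule prevents one breakdown in every $J$ epochs and saves $1/J$. Activating the projects in rotation prevents all breakdowns and saves $1$.

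Two constants remain undetermined when requirements may be as large as $R$. For the projects of Theorem 1, the best guarantee attainable by an extension of Whittle's rule lies between $\frac12-\frac1{4e}$ and $\frac12(1-e^{-2})$. The worst-case ratio of WKI lies between $\frac13$ and $\frac12(1-e^{-2})$. These are worst-case figures. For the much smaller gaps which arise in large, regular systems, see [3].

## References

[1] Atsidakou, A., Papadigenopoulos, O., Basu, S., Caramanis, C. and Shakkottai, S. (2021). Combinatorial blocking bandits with stochastic delays. In *Proc. 38th Internat. Conf. Machine Learning*.

[2] Basu, S., Sen, R., Sanghavi, S. and Shakkottai, S. (2019). Blocking bandits. In *Advances in Neural Information Processing Systems* **32**.

[3] Gast, N., Gaujal, B. and Yan, C. (2023). Exponential asymptotic optimality of Whittle index policy. *Queueing Systems* **104**, 107–150.

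[4] Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *J. Math. Mech.* **14**, 381–382.

[5] Ghosh, A., Nagaraj, D., Jain, M. and Tambe, M. (2022). Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.

[6] Gittins, J. C. (1979). Bandit processes and dynamic allocation indices (with discussion). *J. R. Statist. Soc. B* **41**, 148–177.

[7] Glazebrook, K. D., Hodge, D. J. and Kirkbride, C. (2013). Monotone policies and indexability for bidirectional restless bandits. *Adv. Appl. Prob.* **45**, 51–85.

[8] Glazebrook, K. D., Kirkbride, C. and Ruiz-Hernandez, D. (2006). Spinning plates and squad systems: policies for bidirectional restless bandits. *Adv. Appl. Prob.* **38**, 95–115.

[9] Guha, S., Munagala, K. and Shi, P. (2010). Approximation algorithms for restless bandit problems. *J. ACM* **58**, Article 3.

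[10] Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2024). Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

[11] Hong, Y., Zhang, X., Xie, Q., Chen, Y. and Wang, W. (2026). Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[12] Immorlica, N. and Kleinberg, R. (2018). Recharging bandits. In *Proc. 59th IEEE Symp. Foundations of Computer Science*, pp. 309–319.

[13] Kellerer, H., Pferschy, U. and Pisinger, D. (2004). *Knapsack Problems*. Springer, Berlin.

[14] Munagala, K. and Shi, P. (2008). The stochastic machine replenishment problem. In *Proc. 13th Conf. Integer Programming and Combinatorial Optimization*.

[15] Narasimha, D. and Gast, N. (2025). Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.

[16] Niño-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Prob.* **33**, 76–98.

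[17] Papadigenopoulos, O., Caramanis, C. and Shakkottai, S. (2022). Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. arXiv:2205.14790.

[18] Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. *J. Appl. Prob.* **27**, 637–648.

[19] Whittle, P. (1988). Restless bandits: activity allocation in a changing world. In *A Celebration of Applied Probability* (*J. Appl. Prob. Spec. Vol.* **25A**), ed. J. Gani, Applied Probability Trust, Sheffield, pp. 287–298.
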